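\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Band}{\mathcal{B}}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{Away from the uniform case, monotonicity barely lowers the exponent of support size and distance estimation over the Boolean cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rubinfeld and Vasilyan showed that two quantities become cheaper to estimate when a distribution over $\{0,1\}^n$ is promised to be \textbf{monotone}: its support size, when all non-zero probabilities are at least $2^{-n}$, and its distance to the uniform distribution. We determine how much the promise is worth for larger thresholds and for biased reference distributions. Throughout, the error $\eps$ is a sufficiently small constant and $n$ is large.

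If all non-zero probabilities are at least $1/M$, where $M=2^{\kappa n}$ for a fixed $0<\kappa<1$, then estimating the support size to within $\eps M$ has sample complexity $M^{1-\exp(-\Theta(1/\sqrt{\eps}))}$. For a fixed $1/2<p<1$, estimating the distance to the $p$-biased product distribution to within $\eps$ has sample complexity $M^{1-\exp(-\Theta(1/\eps))}$, where $M=2^{H(p)n}$. Monotonicity therefore saves a power of $M$, but the exponent of that power is exponentially small.

The lower bounds use rare, tall cones to hide the moments that a bounded perturbation cannot match. The upper bounds, which concern samples and not running time, come from a new structural lemma. We also answer a question of Rubinfeld and Vasilyan by constructing a monotone distribution whose monotone approximations, to small constant error, all have slack on $\Omega(n)$ levels.
\end{abstract}

\section{Introduction}

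\subsection{Estimating properties of monotone distributions}

Estimating the support size of a distribution, or its distance to a known distribution, is almost as costly as learning it. When the relevant part of the domain has $M$ elements, these tasks can require $\Omega(M/\log M)$ samples \cite{VV11,WY19,JHW18}. One may hope to do much better when the distribution has a known shape.

\begin{definition}
Write $x\preceq y$ if $x_i\le y_i$ for all $i$. A function $\rho$ on $\{0,1\}^n$, and in particular a probability distribution, is \textbf{monotone} if $x\preceq y$ implies $\rho(x)\le\rho(y)$.
\end{definition}

For testing uniformity, monotonicity reduces the number of samples from exponential to linear in $n$ \cite{RS09,ACS10}. Rubinfeld and Vasilyan \cite{RV20} showed that it helps with estimation too. With $2^{n-\Theta_\eps(\sqrt n)}$ samples, they estimate the distance to uniform, and the support size when non-zero probabilities are at least $2^{-n}$.

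Both of these tasks are calibrated to the uniform distribution, and both are decided on the $O_\eps(\sqrt n)$ middle levels of the cube. A monotone distribution need not have any noticeable mass there. We ask how far the two results extend when the threshold and the reference distribution are allowed to vary.

\subsubsection{Estimating support size}

We use the usual formulation of the problem \cite{RRSS09,WY19}, in which the threshold is a parameter.

\begin{definition}
A distribution is \textbf{$M$-well-behaved} if each of its non-zero probabilities is at least $1/M$. We write $\Supp(n,M,\eps)$ for the least number of samples with which the support size of every $M$-well-behaved monotone distribution over $\{0,1\}^n$ can be estimated to within $\eps M$, with probability at least $2/3$.
\end{definition}

The case treated in \cite{RV20} is $M=2^n$.

\begin{theorem}\label{thm:supp}
For every $0<\kappa<1/2$ there are $c,C,\eps_0>0$ such that for every $0<\eps\le\eps_0$, all sufficiently large $n$, and all $2^{\kappa n}\le M\le 2^{(1-\kappa)n}$,
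\[
M^{1-\exp(-c/\sqrt\eps)}\;\le\;\Supp(n,M,\eps)\;\le\;M^{1-\exp(-C/\sqrt\eps)}.
\]
The upper bound holds for all $2^{\kappa n}\le M\le 2^n$.
\end{theorem}

Without monotonicity the sample complexity is $\Theta(M\log^2(1/\eps)/\log M)$ \cite{WY19}. Given an oracle that reports the probability of each sample up to a constant factor, it is $M^{1-\Theta(1/\log(1/\eps))}$ \cite{EIN21}. Theorem \ref{thm:supp} places monotonicity strictly between these two settings.

\subsubsection{Estimating distance to a known distribution}

For a known distribution $q$, let $\Dist(q,\eps)$ be the least number of samples with which the total variation distance $\dtv(\rho,q)$ can be estimated to within $\eps$, with probability at least $2/3$, for every monotone $\rho$. Let $\mu_p$ be the distribution on $\{0,1\}^n$ whose coordinates are independent with mean $p$, and let $H$ be the binary entropy function.

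\begin{theorem}\label{thm:dist}
For every $1/2<p<1$ there are $c,C,\eps_0>0$ such that for every $0<\eps\le\eps_0$ and all sufficiently large $n$, with $M=2^{H(p)n}$,
\[
M^{1-\exp(-c/\eps)}\;\le\;\Dist(\mu_p,\eps)\;\le\;M^{1-\exp(-C/\eps)}.
\]
More generally, for fixed $\kappa>0$ and any $2^{\kappa n}\le M\le2^n$, the upper bound holds for every $q$ that has mass at least $1-\eps/2$ on at most $M$ points. In that case the constants depend on $\kappa$.
\end{theorem}

Our lower bounds do not cover the endpoints $M=2^n$ and $p=1/2$. There our upper bounds improve the sample complexities in \cite{RV20} to $2^{(1-\Omega_\eps(1))n}$, and we do not claim that they are tight. Close to the endpoints, however, both tasks need a number of samples whose exponent is almost that of the whole cube.

\begin{theorem}\label{thm:worst}
There is an absolute constant $C$ such that for every sufficiently small $\eps>0$ and all sufficiently large $n$, there are $p=p(\eps)>1/2$ and $M\le 2^n$ with
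\[
\Dist(\mu_p,\eps)\ge 2^{(1-C\eps\ln(1/\eps))n},
\qquad
\Supp(n,M,\eps)\ge 2^{(1-C\eps^{2/3}\ln^{4/3}(1/\eps))n}.
\]
\end{theorem}

We do not prove matching upper bounds for Theorem \ref{thm:worst}.

The closest earlier lower bounds are of two kinds. Rubinfeld and Servedio \cite{RS09} gave an exponential lower bound for testing whether a monotone distribution equals a fixed biased product distribution. It is a birthday argument about mixtures of subcubes, and it stays below $\sqrt M$. The same method gives the bound $2^{\Omega(n^{0.49})}$ of \cite{RV20} for the distance to uniform. Aliakbarpour et al.\ \cite{AGP19} placed a moment-matching instance on two adjacent levels, and obtained the bound $2^{(1-\Theta(\sqrt\eps)-o(1))n}$ for testing monotonicity. Only one of their two ensembles is monotone, whereas here both must be. More recent work on the cube treats subcube conditioning \cite{CCR25} and unate distributions \cite{LNQR26}.

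\subsection{The number of slacky levels}

The \textbf{slack} of a monotone function $f$ at $x\ne0^n$ is $f(x)-\max_{y\prec x}f(y)$, and at $0^n$ it is $f(0^n)$. A level of the cube is \textbf{slacky} if it contains a point of non-zero slack \cite{RV20}. Every monotone Boolean function is $\eps$-close to one with $O(1/\eps)$ slacky levels \cite{BHST14}. Rubinfeld and Vasilyan left open whether a number of levels independent of $n$ also suffices for monotone distributions, and proved a weighted substitute. The answer is no.

\begin{theorem}\label{thm:slack}
For all sufficiently large $n$ there is a monotone distribution $\rho$ over $\{0,1\}^n$ such that every monotone $f$ with $\sum_x|f(x)-\rho(x)|\le 1/1600$ has at least $n/50$ slacky levels.
\end{theorem}

\subsection{Technical overview}

\subsubsection{Structural results}

In place of an approximation with little slack, we use an \textbf{envelope}. This is a function of bounded total mass that has a short description and dominates $\rho$ in the sense of $k$-th moments. Write $|x|$ for the Hamming weight, and let
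\[
\Band_\zeta=\{x:\ n/2-n^{2/3}\le |x|\le(1-2\zeta)n\}.
\]

\begin{lemma}[Main Structural Lemma]\label{lem:main}
For every $0<\zeta<1/4$ there is a $C$ such that the following holds for every integer $k\ge2$, all sufficiently large $n$, and all $1\le M\le4^n$. There is a family $\G$ of functions on $\Band_\zeta$, with $\log_2|\G|\le n^5M2^{-\eta n}$ for $\eta=e^{-Ck}$, satisfying:
\begin{enumerate}
\item Every $g\in\G$ takes values in $\{0\}\cup[8/M,\infty)$ and has $\sum_xg(x)\le C$.
\item For every monotone distribution $\rho$ there is a $g\in\G$ for which, summing over $x\in\Band_\zeta$,
\[
\sum_{g(x)>0}g(x)\Big(\frac{8\rho(x)}{g(x)}\Big)^k\le C
\qquad\text{and}\qquad
\sum_{g(x)=0,\ \rho(x)\ge1/M}\rho(x)\le C2^{-k}.
\]
\end{enumerate}
\end{lemma}

To prove it, we average the indicator of a set $\{\rho\ge t\}$ over the points $j$ levels above $x$. The average equals $1$ on the set, and its distance from a fixed low-dimensional space decays geometrically in $j$. The proof combines low-degree approximation, used for monotone functions in \cite{BT96}, with Maurey's sampling argument \cite{Pis81}. Encoding an approximate superset by a small subset is the idea behind the container method \cite{KW82}.

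\subsubsection{Algorithmic ideas}

Both quantities can be written in terms of a sum $\sum_x\phi_x(\rho(x))$. As in \cite{CL11,WY19,JHW18}, we replace $\phi_x$ by a polynomial of degree $k$, which has an unbiased estimator. As in \cite{EIN21}, the interval of approximation depends on $x$: here it is $[0,g(x)]$. The total error is $O(1/k)$ for distance and $O(1/k^2)$ for support size.

We do not know the right envelope. However, the approximation error is itself bounded by a polynomial in $\rho(x)$. We estimate this bound for all $g\in\G$ at once and keep the best $g$.

\subsubsection{Lower bound ideas}

Away from the middle levels, a monotone distribution can grow by a constant factor from each level to the next. This leaves room to perturb the points independently, by bounded amounts. Two such perturbations can agree in $s$ moments while differing by $\eps$ in the quantity of interest, where $s\approx1/\eps$ for distance and $s\approx1/\sqrt\eps$ for support size. On its own this gives only $M^{1-O(1/s)}$, because collisions of higher order tell the perturbations apart. For unrestricted distributions one would match more moments by allowing much larger values, but a single large value destroys monotonicity.

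We allow a point to be exponentially large, with exponentially small probability, and we raise a cone above it as well. The cone has depth $j=\sigma n$, after which the background has caught up. Its height is $e^{\Theta(j)}$ and its volume is $e^{O(j\ln(1/\sigma))}$. Since the first $s$ moments already agree, cones occurring with probability $e^{-\Theta(sj)}$ can repair all remaining joint moments of the point and its cone, up to degree $n$. These cones have negligible mass as long as $\ln(1/\sigma)\ll s$. We may therefore take $\sigma=e^{-\Theta(s)}$, which is the source of the exponentially small saving.

Heavy elements have been used to mask collision statistics in closeness testing \cite{Val11}, and a cone is a truncation of the subcube distributions of \cite{RS09}. The new step is the exact matching of joint moments by configurations that preserve monotonicity.

\section{Preliminaries}

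The parameters $\kappa,p,\eps$, and the degrees $k,s$ chosen from them, are fixed while $n\to\infty$. We write $L_h$ for the set of points of weight $h$, and $N_h=\binom nh$. The indicator of a point $x$ is $e_x$. An \textbf{up-set} is a set whose indicator is monotone.

\begin{fact}\label{fact:low}
The average of a monotone function over $L_h$ is non-decreasing in $h$. Hence a monotone distribution gives $\{x:|x|<n/2-n^{2/3}\}$ no more mass than the uniform distribution does, which is $o(1)$.
\end{fact}

For functions on a level, $\|\cdot\|$ is the $L_2$ norm under the uniform probability measure on that level. For a function $a$ on $L_{h+j}$ and $x\in L_h$, let $(U_ja)(x)$ be the average of $a(y)$ over all $y\succeq x$ in $L_{h+j}$. The operator $U_j$ is a contraction. We write $(z)_j=z(z-1)\cdots(z-j+1)$.

\begin{fact}[Johnson scheme, see \cite{GM16}]\label{fact:johnson}
Let $z=n-h\ge j$. The functions on $L_h$ decompose into orthogonal subspaces $V_0,\dots,V_{\min(z,h)}$, each invariant under permutations of the coordinates, with $\dim V_i=\binom ni-\binom n{i-1}$. The operator $U_jU_j^*$ acts on $V_i$ as the scalar
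\[
\frac{(z-i)_j\,(h+j-i)_j}{(z)_j\,(h+j)_j}\le\Big(\frac{z-i}{z}\Big)^j.
\]
\end{fact}

\begin{fact}[see \cite{DL93}]\label{fact:poly}
Let $d\ge1$, and let $P$ denote a real polynomial of degree at most $d$.
\begin{enumerate}
\item[(a)] (Markov) If $|P|\le1$ on $[0,1]$, then $|P'|\le2d^2$ on $[0,1]$.
\item[(b)] (Chebyshev) If $|P|\le1$ on $[-1,1]$, then the coefficient of $u^d$ is at most $2^d$ in absolute value, and $|P(u)|\le(2|u|)^d$ for $|u|\ge1$.
\item[(c)] (Jackson) Every $1$-Lipschitz function on $[0,t]$ is uniformly within $3t/d$ of some $P$.
\item[(d)] (Bernstein) Every $P$ has uniform distance at least $c_0/d$ from $|u-1/2|$ on $[0,1]$, where $c_0>0$ is an absolute constant.
\item[(e)] (Duality, see also \cite{CL11,WY19}) Suppose a continuous function $\psi$ on a compact $X\subset\mathbb R$ has uniform distance at least $E$ from every $P$. Then there are probability measures $\nu_0,\nu_1$ on $X$ with the same first $d$ moments and $\int\psi\,d(\nu_1-\nu_0)\ge2E$.
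\end{enumerate}
\end{fact}

We record the two standard pairs of priors from which our lower bounds start.

\begin{claim}\label{cl:priors}
For every $s\ge1$, each of the following is achieved by some pair of probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same first $s$ moments.
\begin{enumerate}
\item[(a)] Both have mean $1/2$, and $\int|u-1/2|\,d(\nu_1-\nu_0)\ge c_0/s$.
\item[(b)] Both are supported on $\{0\}\cup[1/(4s^2),1]$, and $\nu_1(\{0\})-\nu_0(\{0\})\ge2/3$.
\end{enumerate}
\end{claim}
\begin{proof}
For (a), use Fact \ref{fact:poly}(d,e) and average each measure with its reflection about $1/2$.

For (b), suppose $P$ has degree at most $s$ and is within $E$ of $\one_{\{0\}}$ on the given set. Let $E'=\max_{[0,1]}|P|$. Fact \ref{fact:poly}(a) gives $E'\le E+E'/2$. Hence $1-E\le P(0)\le2E$, so $E\ge1/3$. Now apply Fact \ref{fact:poly}(e).
\end{proof}

\section{Estimating with an envelope}

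In this section we prove the upper bounds in Theorems \ref{thm:supp} and \ref{thm:dist}. One algorithm handles both.

\begin{lemma}\label{lem:upper}
For every $0<\kappa\le1$ there is a $C_1$ such that the following holds for every integer $k\ge4$, all sufficiently large $n$, and all $2^{\kappa n}\le M\le4^n$.

Let $S\subseteq\{0,1\}^n$, $\mathcal V\subseteq[0,\infty)$ and $\Delta\ge1/k^2$ be given. For $x\in S$, let $\phi_x$ be $1$-Lipschitz on $[0,\infty)$ with $\phi_x(0)=0$. Suppose that for each $x\in S$ and $t\ge8/M$ there is a polynomial $P_{x,t}$ of degree at most $k$ with
\[
|P_{x,t}|\le2t\ \text{ on }[0,t],\qquad |P_{x,t}-\phi_x|\le\Delta t\ \text{ on }[0,t]\cap\mathcal V.
\]
Then $M2^{-\exp(-C_1k)n}$ samples suffice to estimate $\sum_{x\in S}\phi_x(\rho(x))$ to within $C_1\Delta$, with probability $1-o(1)$, for every monotone distribution $\rho$ that takes values in $\mathcal V$ and satisfies
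\begin{equation}\label{eq:light}
\rho(\{x\in S:\rho(x)<1/M\})\le1/n.
\end{equation}
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:supp}]
Take $S=\{0,1\}^n$, $\mathcal V=\{0\}\cup[1/M,\infty)$ and $\phi_x(u)=\min(u,1/M)$. The sum is then the support size divided by $M$, and (\ref{eq:light}) holds trivially. Let $T_k$ be the Chebyshev polynomial, let $b=1/(Mt)\le1/8$, and set
\[
P_{x,t}(u)=\frac1M\left(1-T_k\Big(\frac{1+b-2u/t}{1-b}\Big)\Big/T_k\Big(\frac{1+b}{1-b}\Big)\right).
\]
This vanishes at $0$ and is at most $2/M$ in absolute value on $[0,t]$. Since $T_k(1+y)\ge k^2y$ for $y\ge0$, its error on $[1/M,t]$ is at most $1/(2Mbk^2)\le t/k^2$. Apply Lemma \ref{lem:upper} with $\Delta=1/k^2$ and $k=\lceil\sqrt{C_1/\eps}\,\rceil$, and use $M\le2^n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:dist}]
Let $|S|\le M$ and $q(S)\ge1-\eps/2$. We have $\dtv(\rho,q)=1-\sum_x\min(\rho(x),q(x))$, and the points outside $S$ contribute at most $\eps/2$ to the sum.

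Apply Lemma \ref{lem:upper} with $nM$ in place of $M$, so that (\ref{eq:light}) holds. Take $\mathcal V=[0,\infty)$ and $\phi_x(u)=\min(u,q(x))$. Fact \ref{fact:poly}(c) supplies the polynomials with $\Delta=3/k$, and $k=\lceil6C_1/\eps\rceil$ gives error at most $\eps/2$.

For $q=\mu_p$, use $S=\{x:|x|\ge pn-n^{2/3}\}$, which has $2^{H(p)n+o(n)}$ points. Factors of $2^{o(n)}$ are absorbed by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Choose $\zeta<1/4$ with $H(2\zeta)\le\kappa/2$, and take $C,\eta,\G$ from Lemma \ref{lem:main}. By enlarging $C$ we may assume $\eta\le\kappa$. Define
\[
E_t(u)=\Delta t+3t(4u/t)^k\quad(t\ge8/M),\qquad E_0(u)=u,\qquad P_{x,0}=0.
\]
Then
\begin{equation}\label{eq:cert}
|P_{x,t}(u)-\phi_x(u)|\le E_t(u)\qquad\text{for all }u\in\mathcal V.
\end{equation}
This is immediate if $t=0$ or $u\le t$. If $u>t>0$, then Fact \ref{fact:poly}(b) gives $|P_{x,t}(u)|\le2t(4u/t)^k$, while $|\phi_x(u)|\le u\le t(4u/t)^k$.

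\begin{figure}[ht]
\textbf{Algorithm for estimating $\sum_{x\in S}\phi_x(\rho(x))$.}

\dotfill
\begin{enumerate}
\item Set $m:=\lceil M2^{-\eta n/(4k)}\rceil$ and draw $nm$ samples. Let $R$ consist of these samples and of all points of weight greater than $(1-2\zeta)n$. Set $S':=(S\cap\Band_\zeta)\setminus R$.
\item Draw $n^2m$ new samples, with empirical distribution $\hat\rho$. Set $\hat d:=\sum_{x\in S\cap R}\phi_x(\hat\rho(x))$.
\item Draw $\mathrm{Poisson}(m)$ new samples, and let $X_x$ count the occurrences of $x$. For a polynomial $Q(u)=\sum_ic_iu^i$, write $Q[X]:=\sum_ic_i(X)_i/m^i$.
\item For each $g\in\G$, set
\[
\hat F_g:=\sum_{x\in S'}P_{x,g(x)}[X_x],\qquad \hat{\mathcal E}_g:=\sum_{x\in S'}E_{g(x)}[X_x].
\]
\item Let $\hat g$ minimize $\hat{\mathcal E}_g$. Output $\hat d+\hat F_{\hat g}$.
\end{enumerate}
\dotfill
\caption{}\label{fig:alg}
\end{figure}

The algorithm is given in Figure \ref{fig:alg}. We abort if step 3 asks for more than $2m$ samples, which happens with probability $o(1)$. The algorithm thus uses $O(n^2m)$ samples, which is within the stated bound when $C_1$ is large enough.

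There are at most $2^{H(2\zeta)n}\le m$ points of weight greater than $(1-2\zeta)n$, so $|R|\le2nm$. The expected error of $\hat d$, as an estimate of the contribution of $S\cap R$, is therefore at most
\[
\sum_{x\in R}\sqrt{\rho(x)/(n^2m)}\le\sqrt{2/n}.
\]
By Fact \ref{fact:low}, the points below $\Band_\zeta$ contribute $o(1)$. It remains to treat $S'$.

Except with probability $2^ne^{-n}$, every $x\notin R$ has $\rho(x)\le1/m$. Fix such an $R$. The $X_x$ are independent Poisson variables with means $m\rho(x)$. Hence $\hat F_g$ and $\hat{\mathcal E}_g$ have expectations
\[
F_g=\sum_{x\in S'}P_{x,g(x)}(\rho(x)),\qquad \mathcal E_g=\sum_{x\in S'}E_{g(x)}(\rho(x)).
\]

\begin{claim}\label{cl:unif}
With probability $1-o(1)$, we have $|\hat F_g-F_g|\le3/n$ and $|\hat{\mathcal E}_g-\mathcal E_g|\le3/n$ for all $g\in\G$.
\end{claim}

We prove the claim in Section \ref{sec:unif}. Let $g^*$ be the envelope that Lemma \ref{lem:main} provides for $\rho$. By that lemma, (\ref{eq:light}), and $2^{-k}\le\Delta$,
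\[
\mathcal E_{g^*}\le C\Delta+3C2^{-k}+C2^{-k}+1/n\le5C\Delta+1/n.
\]
The claim gives $\mathcal E_{\hat g}\le\mathcal E_{g^*}+6/n$. By (\ref{eq:cert}), $F_{\hat g}$ is within $\mathcal E_{\hat g}$ of $\sum_{x\in S'}\phi_x(\rho(x))$. The total error is thus at most $5C\Delta+o(1)$, with probability $1-o(1)$.
\end{proof}

\subsection{Main lemma}

Here we prove Lemma \ref{lem:main}. Set
\[
\theta=\zeta/2,\qquad \beta=\theta^k,\qquad \xi=\zeta\beta,\qquad \eta_0=\frac{\xi^2}{8\log_2(1/\beta)},
\]
and let $r=\lfloor\xi n\rfloor$, $J=\lfloor\eta_0n\rfloor$ and $\omega=2^{-\eta_0n}$. Then $J\le r/2$, and $\eta_0\ge e^{-Ck}$ for a suitable $C=C(\zeta)$.

For every level $h$ of $\Band_\zeta$ and every $1\le j\le J$, we have
\begin{equation}\label{eq:ratios}
\frac{N_h}{N_{h+j}}\le\zeta^{-j},\qquad \frac{N_{h+r}}{N_{h+j}}\le2^{-\xi^2n/4}\le\omega\beta^j.
\end{equation}
The first inequality holds because $n-h-j\ge\zeta n$. For the second, let $h'=h+r-\lfloor r/4\rfloor$. Then $h'\ge n/2+r/2$ and $n/2-r/4\le h+j\le h'$, so $N_{h'}\le N_{h+j}$. Moreover $N_{i+1}/N_i\le1-r/n$ for $i\ge h'$, which gives
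\[
N_{h+r}/N_{h'}\le\exp(-\lfloor r/4\rfloor r/n)\le2^{-\xi^2n/4}.
\]
The last inequality in (\ref{eq:ratios}) holds because $\omega$ and $\beta^J$ are both at least $2^{-\xi^2n/8}$.

We first treat one up-set on one level.

\begin{claim}\label{cl:container}
Let $h$ be a level of $\Band_\zeta$ and let $1\le j\le J$. There is a map $A'\mapsto G(A')$, from subsets of $L_{h+j}$ to subsets of $L_h$, with the following property. For every up-set $A$, writing $A_i=A\cap L_i$, some $A'$ with $|A'|\le3\omega|A_{h+j}|$ satisfies
\[
|G(A')|\le16\zeta^{-j}|A_{h+j}|,\qquad |A_h\setminus G(A')|\le16(\beta/\zeta)^j|A_{h+j}|.
\]
\end{claim}
\begin{proof}
Let $z=n-h$, so that $0\le z-r\le h$ and $r/z\le\beta$. Let $\Pi$ be the orthogonal projection onto $V_0\oplus\dots\oplus V_{z-r}$. Its rank is $\binom n{z-r}=N_{h+r}$. Define
\[
v_{A'}=\omega^{-1}\Pi U_j\one_{A'},\qquad G(A')=\{x\in L_h:\ v_{A'}(x)\ge1/2\}.
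\]
Let $\alpha=|A_{h+j}|/N_{h+j}$ and $v=U_j\one_{A_{h+j}}$. Since $A$ is an up-set, $v=1$ on $A_h$. We have $\|v\|^2\le\alpha$, and Fact \ref{fact:johnson} gives $\|v-\Pi v\|^2\le\beta^j\alpha$.

The operator $\Pi U_j$ is a contraction of rank at most $N_{h+r}$, so its squared Hilbert--Schmidt norm is at most $N_{h+r}$. The functions $\sqrt{N_{h+j}}\,e_y$ form an orthonormal basis, and by symmetry their images all have the same norm. Therefore $\|\Pi U_je_y\|^2\le N_{h+r}/N_{h+j}^2$.

Form $A'$ by keeping each point of $A_{h+j}$ independently with probability $\omega$. Then $\E v_{A'}=\Pi v$, and by (\ref{eq:ratios}),
\[
\E\|v_{A'}-\Pi v\|^2\le\frac1\omega\sum_{y\in A_{h+j}}\|\Pi U_je_y\|^2\le\frac\alpha\omega\cdot\frac{N_{h+r}}{N_{h+j}}\le\beta^j\alpha.
\]
By Markov's inequality, some outcome has both $|A'|\le3\omega|A_{h+j}|$ and $\|v_{A'}-\Pi v\|^2\le3\beta^j\alpha$. For this outcome, orthogonality gives $\|v_{A'}-v\|^2\le4\beta^j\alpha$. As $\beta\le1/4$, we also get $\|v_{A'}\|^2\le4\alpha$.

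Finally, $|G(A')|\le4N_h\|v_{A'}\|^2$ and $|A_h\setminus G(A')|\le4N_h\|v_{A'}-v\|^2$. The claim follows because $N_h\alpha\le\zeta^{-j}|A_{h+j}|$.
\end{proof}

Now fix a monotone distribution $\rho$. Let $t$ range over the numbers $2^i/M\le1$ with integer $i\ge0$, and let $A^t=\{x:\rho(x)\ge t\}$. These are up-sets, and
\[
|A^t|\le M,\qquad\sum_tt|A^t|\le2.
\]
For $1\le j\le J$, apply Claim \ref{cl:container} to $A^t$ on every level of $\Band_\zeta$, and let $G_j^t$ be the union of the resulting sets. Then
\begin{equation}\label{eq:cont}
|G^t_j|\le16\zeta^{-j}|A^t|,\qquad |(A^t\cap\Band_\zeta)\setminus G_j^t|\le16(\beta/\zeta)^j|A^t|.
\end{equation}
Let $G_0^t=(A^t\cap\Band_\zeta)\setminus G^t_J$. This set has at most $16\cdot2^{-J}M\le32\omega M$ points. Define
\[
g_0(x)=\max\{t\theta^j:\ 0\le j\le J,\ x\in G^t_j\},\qquad g_1=\frac{32}{\theta}\,g_0,\qquad g=g_1\cdot\one_{g_1\ge8/M},
\]
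where an empty maximum is $0$. Let $\G$ be the family of all functions $g$ that arise in this way.

\paragraph{The size of the family.}
The function $g$ is determined by the sets $G_0^t$ and by the sets $A'$ chosen for the triples $(t,h,j)$. These are $O(n^3)$ sets of at most $32\omega M$ points each. Hence $\log_2|\G|\le n^5\omega M$ for large $n$.

\paragraph{Property (1).}
By (\ref{eq:cont}) and $\theta/\zeta=1/2$,
\[
\sum_xg_0(x)\le\sum_tt|A^t|\sum_{j\ge0}16\cdot2^{-j}\le64.
\]
Thus $\sum_xg(x)\le2048/\theta$.

\paragraph{Property (2).}
Consider $x\in\Band_\zeta$ with $\rho(x)\ge1/M$. Let $t$ satisfy $t\le\rho(x)<2t$, and let $j$ be the least index with $x\in G^t_j$. Such an index exists by the definition of $G_0^t$. With $i=\max(j-1,0)$, we have $\rho(x)/g_0(x)\le2\theta^{-i-1}$.

At most $16(\beta/\zeta)^i|A^t|$ points give rise to a given pair $(t,i)$. This is trivial for $i=0$, and for $i\ge1$ it follows from (\ref{eq:cont}), because $x\notin G_i^t$. Since $\beta\theta^{-(k-1)}/\zeta=1/2$,
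\[
\sum_{\rho(x)\ge1/M}\rho(x)\Big(\frac{\rho(x)}{g_0(x)}\Big)^{k-1}
\le\Big(\frac2\theta\Big)^{k-1}\sum_t32\,t|A^t|\sum_{i\ge0}2^{-i}
\le128\Big(\frac2\theta\Big)^{k-1}.
\]
In terms of $g_1$, this says
\begin{equation}\label{eq:moment}
\sum_{\rho(x)\ge1/M}\rho(x)\Big(\frac{8\rho(x)}{g_1(x)}\Big)^{k-1}\le256\cdot2^{-k}.
\end{equation}
If $g(x)=0$ and $\rho(x)\ge1/M$, then $8\rho(x)/g_1(x)>1$. So (\ref{eq:moment}) bounds the second sum in property (2). In the first sum, the points with $\rho(x)\ge1/M$ contribute at most $8$ times the left side of (\ref{eq:moment}), and every other point contributes at most $g(x)$. This proves Lemma \ref{lem:main}. \qed

\subsection{Proof of Claim \ref{cl:unif}}\label{sec:unif}

Let $\bar X_x=\min(X_x,n)$. For $x\in S'$ the mean of $X_x$ is at most $1$, so $\Pr[X_x=l]\le1/l!$. It follows that with probability $1-o(1)$ we have $\bar X_x=X_x$ for all $x\in S'$. This event does not depend on $g$. Also, for $i\le k$ and large $n$,
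\[
|\E(X_x)_i-\E(\bar X_x)_i|\le\sum_{l>n}l^k/l!\le2^{-n}.
\]

Fix $g$, and consider first the points with $t=g(x)>0$. There are at most $CM$ of them. Each polynomial $Q\in\{P_{x,t},E_t\}$ can be written as $t\sum_ic_i(u/t)^i$, with $|c_i|=O_k(1)$ for $i\ge1$. For $P_{x,t}$ this holds because $|P_{x,t}|\le2t$ on $[0,t]$. For $1\le i\le k$ we have
\[
t^{1-i}m^{-i}\le(M/m)^i/M\le2^{\eta n/4}/M.
\]
Thus $Q[\bar X_x]$ ranges over an interval of length $O_k(n^k2^{\eta n/4}/M)$. Truncation changes the expectation of the whole sum by $O_{k,\kappa}(2^{\eta n/4}2^{-n})\le1/n$. By Hoeffding's inequality, the truncated sum deviates from its expectation by more than $1/n$ with probability at most
\begin{equation}\label{eq:hoeff}
2\exp\big(-M2^{-\eta n/2}/n^{2k+3}\big).
\end{equation}

The points with $g(x)=0$ contribute nothing to $\hat F_g$. They contribute $Y/m$ to $\hat{\mathcal E}_g$, where $Y$ is Poisson with mean at most $m$. This deviates from its expectation by more than $1/n$ with probability at most $2\exp(-m/(4n^2))$, which is smaller than (\ref{eq:hoeff}).

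Since $\log_2|\G|\le n^5M2^{-\eta n}$ and $M\ge2^{\eta n}$, a union bound over $\G$ completes the proof. \qed

\section{Lower bounds on estimating distance and support size}

We first build a general pair of hard ensembles, and then specialize it to the two problems.

\subsection{Matching the remaining moments}

In the next lemma, $u$ stands for the value added at a point and $v$ for the value added on the cone above it. Let
\[
\mathcal T_K=\{(u,v):\ 1\le u\le v\le K\}.
\]

\begin{lemma}\label{lem:complete}
Let $\nu_0,\nu_1$ be probability measures on $[0,1]$ with the same first $s$ moments. Let $D\ge1$ and $K\ge(32D^2)^2$. There are $0\le\gamma\le K^{-s/2}$ and probability measures $\tau_0,\tau_1$ on $\mathcal T_K$ such that the two measures
\[
\pi_b=(1-\gamma)(\nu_b\otimes\delta_0)+\gamma\tau_b,\qquad b\in\{0,1\},
\]
give the same expectation to every polynomial in $(u,v)$ of total degree at most $D$. Here $\delta_0$ is the point mass at $v=0$.
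\end{lemma}
\begin{proof}
On polynomials of degree at most $D$, consider the functional $\ell(P)=\int P(u,0)\,d(\nu_1-\nu_0)$. We bound its norm with respect to the supremum on $\mathcal T_K$.

Suppose $|P|\le1$ on $\mathcal T_K$. Let $o=(1,1)$, and write $P(o+y)=\sum_dP_d(y)$, with $P_d$ homogeneous of degree $d$. For $y\in\mathcal T_K-o$, the polynomial $t\mapsto P(o+ty)$ is bounded by $1$ on $[0,1]$. Applying Fact \ref{fact:poly}(a) $d$ times gives $|P_d(y)|\le(2D^2)^d$.

The triangle $\mathcal T_K-o$ contains the square with center $y_0=(K/4,5K/8)$ and side $K/4$. So for any $y\in[-1,1]^2$, the polynomial $t\mapsto P_d(y_0+tKy/8)$ is bounded by $(2D^2)^d$ on $[-1,1]$. Its coefficient of $t^d$ is $(K/8)^dP_d(y)$. By Fact \ref{fact:poly}(b),
\[
|P_d(y)|\le(32D^2/K)^d\le K^{-d/2}\qquad\text{for all }y\in[-1,1]^2.
\]
This applies to $y=(u-1,-1)$ with $u\in[0,1]$. The terms with $d\le s$ contribute nothing to $\ell(P)$, so
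\[
|\ell(P)|\le2\sum_{d>s}K^{-d/2}\le K^{-s/2}.
\]

By the Hahn--Banach and Riesz theorems, $\ell$ is represented by a signed measure $\tau^+-\tau^-$ on $\mathcal T_K$ of total variation norm at most $K^{-s/2}$. Since $\ell(1)=0$, its two parts have equal mass. The measures $\nu_0\otimes\delta_0+\tau^+$ and $\nu_1\otimes\delta_0+\tau^-$ agree on all polynomials of degree at most $D$. Dividing them by their common mass gives $\pi_0$ and $\pi_1$.
\end{proof}

\subsection{Planting the cones}

\begin{lemma}\label{lem:plant}
Fix $\lambda>1$ and an integer $s\ge8$ such that $\beta:=\lambda^{-s/16}\le2^{-8}$. Let $\nu_0,\nu_1$ be probability measures on $[0,1]$ with the same first $s$ moments, and let $\bar u$ be their mean. Let $W\subseteq\{0,1\}^n$ be non-empty, let $w(x)$ be a positive multiple of $\lambda^{|x|}$, and let $B\ge0$ be a monotone function. Assume:
\begin{enumerate}
\item[a)] $B(y')-B(y)\ge(\one_W(y)+1/n)\,w(y)$ for every edge $y\prec y'$ of the cube such that $y\succeq x$ for some $x\in W$.
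\item[b)] $\sum_yB(y)+\bar u\sum_{x\in W}w(x)=1$ and $\sum_{x\in W}w(x)\le1$.
\item[c)] $m:=\lfloor2^{-\beta n}/\max_Ww\rfloor$ tends to infinity with $n$.
\end{enumerate}
Let $\Phi(f)=\sum_x\phi_x(f(x))$, with every $\phi_x$ being $1$-Lipschitz, and put
\[
\Gamma=\Big|\sum_{x\in W}\int\phi_x\big(B(x)+uw(x)\big)\,d(\nu_1-\nu_0)(u)\Big|.
\]
Then there are random distributions $\rho_0,\rho_1$, and numbers $\Phi_0,\Phi_1$ with $|\Phi_1-\Phi_0|=\Gamma$, such that:
\begin{enumerate}
\item With probability $1-o(1)$, $\rho_b$ is monotone and $\Phi(\rho_b)=\Phi_b\pm o(1)$.
\item The laws of $m$ samples from $\rho_0$ and of $m$ samples from $\rho_1$ have total variation distance $o(1)$.
\item Suppose all non-zero values of $B$ are at least $2/M$, and so are all non-zero values of $uw(x)$ with $x\in W$ and $u\in\mathrm{supp}\,\nu_b\cup\{1\}$. Then $\rho_b$ is $M$-well-behaved with probability $1-o(1)$.
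\end{enumerate}
\end{lemma}

If $\Gamma\ge3\eps$, an estimator of $\Phi$ with error $\eps$ and success probability $2/3$ would distinguish the two ensembles with advantage $1/3-o(1)$. Such an estimator therefore needs more than $m$ samples.

\begin{proof}
Set
\[
j=\lceil e\beta^2n\rceil,\qquad K=\lambda^j/n^2,\qquad V=\sum_{i\le j}\binom ni.
\]
For large $n$ we have $K\ge\lambda^{j/2}\ge(32n^2)^2$. Take $\gamma,\pi_0,\pi_1$ from Lemma \ref{lem:complete} with $D=n$. We have
\[
V\le(en/j)^j\le\beta^{-2j}=\lambda^{sj/8}\le K^{s/4}.
\]
Using $s\ge8$ and $\beta\le2^{-8}$, we obtain
\begin{equation}\label{eq:params}
\gamma KV\le K^{1-s/4}\le\frac1K,\qquad KV\le\beta^{-4j}\le e^{11\beta^2\ln(1/\beta)n}\le2^{\beta n/2}.
\end{equation}

For $x\in W$, let $C_x=\{y\succ x:\ |y|\le|x|+j\}$. Together with $x$, this cone has at most $V$ points. Draw $(u_x,v_x)\sim\pi_b$ independently for all $x\in W$, and set
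\[
f=B+\sum_{x\in W}w(x)\big(u_xe_x+v_x\one_{C_x}\big),\qquad Z=\sum_yf(y),\qquad \rho_b=f/Z.
\]
If $Z=0$, define $\rho_b$ arbitrarily. Call $x$ \textbf{active} if $(u_x,v_x)\in\mathcal T_K$. This happens with probability $\gamma$.

\paragraph{Monotonicity.}
A point $y$ lies in at most $V$ of the cones. The probability that $n$ of these belong to active points is at most $(\gamma V)^n\le K^{-n}$. So with probability $1-o(1)$, every $y$ lies in fewer than $n$ active cones. Assume this, and consider an edge $y\prec y'$. The summand belonging to $x$ can decrease along this edge in only two ways:
\begin{itemize}
\item $y=x$ and $x$ is not active. The decrease is at most $w(y)$. (For active $x$ there is no decrease, since $u_x\le v_x$.)
\item $x$ is active, $y\in C_x$ and $|y|=|x|+j$. The decrease is at most $Kw(x)=w(y)/n^2$.
\end{itemize}
Both cases require $y\succeq x$. The total decrease is at most $(\one_W(y)+1/n)w(y)$, which the increase of $B$ covers by (a). Hence $f$ is monotone.

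\paragraph{The value of $\Phi$.}
Let $u^\circ_x=u_x$ if $x$ is not active, and otherwise let $u_x^\circ$ be a fresh draw from $\nu_b$. The $u_x^\circ$ are independent with law $\nu_b$. Put
\[
f^\circ=B+\sum_{x\in W}w(x)u_x^\circ e_x,\qquad \Phi_b=\E\,\Phi(f^\circ),
\]
so that $|\Phi_1-\Phi_0|=\Gamma$. We have $f\ge f^\circ$, and by (b) and (\ref{eq:params}),
\[
\E\sum_y\big(f(y)-f^\circ(y)\big)\le\gamma KV=o(1).
\]
Both $\sum_yf^\circ(y)$, whose mean is $1$, and $\Phi(f^\circ)$ have variance at most $\sum_Ww(x)^2\le\max_Ww=o(1)$. So with probability $1-o(1)$ we have $Z=1\pm o(1)$ and $\sum_y|\rho_b(y)-f^\circ(y)|=o(1)$, and hence $\Phi(\rho_b)=\Phi_b\pm o(1)$. This proves (1).

Under the hypothesis of (3), every non-zero summand of $f(y)$ is at least $2/M$. Since $Z\le2$ with probability $1-o(1)$, (3) follows.

\paragraph{Indistinguishability.}
Consider a Poisson process on the cube with intensity $2mf$. With probability $1-o(1)$ it has at least $m$ points, and then the first $m$ of them, in a random order, are independent samples from $\rho_b$. It is therefore enough to compare the processes for $b=0$ and $b=1$.

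Each process is a superposition of independent parts. One part has intensity $2mB$ and does not depend on $b$. There is one further part for each $x\in W$, generated from two counts: the number of points at $x$, and the number of points placed uniformly in $C_x$. Given $(u_x,v_x)$, these counts are independent Poisson variables with means
\[
a=2mw(x)u_x,\qquad a'=2mw(x)|C_x|v_x.
\]
By (\ref{eq:params}), $a+a'\le2mw(x)KV\le1$.

The counts equal $(i,i')$ with probability $e^{-a-a'}a^i(a')^{i'}/(i!\,i'!)$. Expand this as a power series in $(a,a')$. The terms of total degree at most $n$ are polynomials in $(u_x,v_x)$, so they have the same expectation under $\pi_0$ and $\pi_1$. The absolute values of the terms of total degree $d$, summed over all $(i,i')$, add up to $(2a+2a')^d/d!\le2^d/d!$.

The two laws of the counts are therefore within total variation distance $\sum_{d>n}2^d/d!=o(2^{-n})$. Summing over $x\in W$ proves (2).
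\end{proof}

\subsection{Distance to a product distribution}

Write $p=1/2+\delta$. We apply Lemma \ref{lem:plant} with the priors of Claim \ref{cl:priors}(a), and with
\[
\lambda=\frac p{1-p},\quad a=\frac{\lambda-1}{3\lambda},\quad w=a\mu_p,\quad W=\{x:|x|\le pn\},\quad B=\mu_p-\tfrac12w\one_W.
\]
Note that $\lambda\ge e^{4\delta}$ and $2\delta/3\le a\le1/3$. For every edge $y\prec y'$,
\[
B(y')-B(y)\ge\big(\lambda(1-a/2)-1\big)\mu_p(y)=\tfrac56(\lambda-1)\mu_p(y)\ge2w(y).
\]
So $B$ is monotone and (a) holds. Condition (b) holds because $\bar u=1/2$. Also $\max_Ww\le2^{-H(p)n}$.

Take $\phi_x(u)=|u-\mu_p(x)|/2$, so that $\Phi(\rho)=\dtv(\rho,\mu_p)$. For large $n$ we have $\mu_p(W)\ge1/3$, and therefore
\[
\Gamma\ge\frac{a\,\mu_p(W)}2\cdot\frac{c_0}s\ge\frac{c_0\delta}{9s}.
\]
This is at least $3\eps$ for $s=\lfloor c_0\delta/(27\eps)\rfloor$. When $\delta^2/\eps$ exceeds a suitable absolute constant, we get $s\ge8$ and $\beta\le\exp(-c_1\delta^2/\eps)\le2^{-8}$, for an absolute $c_1>0$. If also $\beta<H(p)$, then (c) holds, and Lemma \ref{lem:plant} gives
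\begin{equation}\label{eq:distlb}
\Dist(\mu_p,\eps)\ge2^{(H(p)-\exp(-c_1\delta^2/\eps))n}.
\end{equation}

For fixed $p$ and small enough $\eps$, all these conditions hold, and (\ref{eq:distlb}) gives the lower bound in Theorem \ref{thm:dist}.

For the first bound in Theorem \ref{thm:worst}, take $\delta^2=\eps\ln(1/\eps)/c_1$ in (\ref{eq:distlb}), and use $H(1/2+\delta)\ge1-4\delta^2$. \qed

\subsection{Support size}

Suppose that $0<\delta<1/2$ and that the level $h$ satisfies
\begin{equation}\label{eq:level}
(1/2+\delta)n\le h<n,\qquad N_h\le\frac{\delta M}{16s^2}.
\end{equation}
We apply Lemma \ref{lem:plant} with the priors of Claim \ref{cl:priors}(b), and with
\[
\lambda=1+\delta,\qquad W=L_h,\qquad w(x)=\frac{8s^2}M\,\lambda^{|x|-h}.
\]
Let $B=2w$ above level $h$, and $B=0$ elsewhere. For $i\ge h$ we have $\lambda N_{i+1}/N_i\le(1+\delta)(1-2\delta)\le1-\delta$. Hence
\[
\sum_yB(y)+\sum_{x\in W}w(x)\le\frac{8s^2N_h}M\Big(1+\frac{2(1-\delta)}\delta\Big)\le1.
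\]
We increase $B(1^n)$ until (b) holds. Along an edge going up from $y$, the function $B$ grows by at least $2w(y)$ if $|y|=h$, and by at least $2\delta w(y)$ if $|y|>h$. So (a) holds for large $n$. The hypothesis of part (3) of the lemma holds too, because $w/(4s^2)=2/M$ on $W$.

Take $\phi_x(u)=\min(u,1/M)$. For an $M$-well-behaved distribution, $M\Phi$ is the support size. Claim \ref{cl:priors}(b) gives $\Gamma\ge2N_h/(3M)$. We conclude that
\begin{equation}\label{eq:supplb}
\Supp(n,M,\eps)\ge\frac{M2^{-\beta n}}{8s^2},\qquad\beta=(1+\delta)^{-s/16},
\end{equation}
provided that $s\ge8$, $\beta\le2^{-8}$, $2N_h/(3M)\ge3\eps$, and the bound in (\ref{eq:supplb}) tends to infinity.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:supp}]
Choose $\delta=\delta(\kappa)>0$ so small that $H(1/2+\delta)>1-\kappa$ and $H(\delta)<\kappa$. Let $s=\lfloor\delta/\sqrt{72\eps}\rfloor$, and let $h\ge n/2$ be the least level with $N_h\le\delta M/(16s^2)$.

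For large $n$ we have $(1/2+\delta)n\le h\le(1-\delta)n$, so (\ref{eq:level}) holds. Moreover $N_h\ge\delta N_{h-1}>\delta^2M/(16s^2)$, and so
\[
\frac{2N_h}{3M}\ge\frac{\delta^2}{24s^2}\ge3\eps.
\]
Finally $\beta=\exp(-\Omega_\kappa(1/\sqrt\eps))$, so the other conditions hold for small $\eps$. By (\ref{eq:supplb}), at least $M^{1-2\beta/\kappa}$ samples are needed.
\end{proof}

\begin{proof}[Proof of the second bound in Theorem \ref{thm:worst}]
Let $\delta=(C_2\,\eps\ln^2(1/\eps))^{1/3}$ for a large absolute constant $C_2$, and set
\[
s=\big\lfloor\sqrt{\delta/(72\eps)}\big\rfloor,\qquad h=\lceil(1/2+\delta)n\rceil,\qquad M=16s^2N_h/\delta.
\]
Then (\ref{eq:level}) holds, $M\le2^n$ for large $n$, and $2N_h/(3M)=\delta/(24s^2)\ge3\eps$. Also $\beta=\exp(-\Omega(\delta^{3/2}/\sqrt\eps))\le\eps$. For small $\eps$, (\ref{eq:supplb}) therefore gives a lower bound of $N_h2^{-\eps n}\ge2^{(1-5\delta^2)n}$.
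\end{proof}

\section{A lower bound on the number of slacky levels}

\begin{proof}[Proof of Theorem \ref{thm:slack}]
Let $I$ be the set of integers in $[3n/4,4n/5]$. For large $n$ we have $N_{h-1}\ge2N_h$ whenever $h\ge3n/4$, and $N_{h-1}\le4N_h$ whenever $h\in I$. For $Y\subseteq L_{h-1}$, let $\partial Y$ be the set of points of $L_h$ that lie above some point of $Y$.

For each $h\in I$ there is a set $Q_h\subseteq L_h$ such that
\begin{equation}\label{eq:pattern}
|Y|+|\partial Y\,\triangle\,Q_h|>N_h/10\qquad\text{for all }Y\subseteq L_{h-1}.
\end{equation}
Indeed, a set $Q_h$ that violates (\ref{eq:pattern}) is determined by $Y\cup(\partial Y\,\triangle\,Q_h)$. This is a set of at most $N_h/10$ points, chosen from at most $5N_h$. There are at most $(50e)^{N_h/10}<2^{N_h}$ such sets.

Put $Q_h=\emptyset$ for $h\notin I$. Define $\rho(x)=0$ for $|x|<3n/4$, and
\[
\rho(x)=\frac{1+\one_{Q_h}(x)}{ZN_h}\qquad\text{for }|x|=h\ge3n/4,
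\]
where $Z\le n$ is the normalizing constant. For $h\ge3n/4$, the values on level $h-1$ are at most $1/(ZN_h)$, and the values on level $h$ are at least that. So $\rho$ is monotone.

Let $f$ be monotone, and suppose that $h\in I$ is not slacky. Let $t=3/(2ZN_h)$ and $Y=\{y\in L_{h-1}:f(y)>t\}$. Each value of $f$ on $L_h$ is the maximum of its values at the lower neighbors, so $\{x\in L_h:f(x)>t\}=\partial Y$. It follows that $|f-\rho|\ge1/(2ZN_h)$ at every point of $Y$ and of $\partial Y\,\triangle\,Q_h$. By (\ref{eq:pattern}), levels $h-1$ and $h$ together contribute more than $1/(20n)$ to $\sum_x|f(x)-\rho(x)|$.

If $f$ has fewer than $n/50$ slacky levels, then at least $n/40$ levels of $I$ are not slacky. Each level is counted at most twice, so
\[
\sum_x|f(x)-\rho(x)|>\frac12\cdot\frac n{40}\cdot\frac1{20n}=\frac1{1600}.\qedhere
\]
\end{proof}

\end{document}
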